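# On super-geometric convergence of adaptive chains with pooled proposals under a Doeblin condition

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive Metropolis-Hastings chain converges geometrically if its adaptation is independent of the state and if, with probability bounded away from zero, it uses a fixed proposal density that dominates a positive multiple of the target. This result of Tjelmeland and Eidsvik (2002) limits the harm that adaptation can do, but it promises no gain.

We keep their adaptation structure and their Doeblin condition, and add a reversible move which selects from a pool of proposals. The target remains exactly invariant. After $t$ additional evaluations of the unnormalised target, the total variation distance is $o(\rho^t)$ for every $\rho>0$. This holds for every target satisfying the Doeblin condition, with no continuity assumption and no knowledge of the Doeblin constant. No ordinary independent proposal chain with state independent adaptation has this property. For targets with a known averaged smoothness of order $\alpha$, which for $\alpha\le1/n$ in dimension $n$ allows jumps and arbitrarily narrow modes of bounded height, the bound becomes $\exp\{-(\alpha+o(1))t\ln t\}$. Lower bounds for arbitrary samplers show that the constant $\alpha$ is optimal, and that no faster universal rate exists without regularity.

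**Key words:** Markov chain Monte Carlo, adaptation, multiple proposals, Doeblin condition, super-geometric convergence, Metropolis-Hastings

## 1 Introduction

Suppose that we wish to sample from a density $\pi(x)$ on $\Re^n$ and can evaluate an unnormalised version $h(x)$. If a density $g$ satisfies $g\ge\beta\pi$, the Metropolis-Hastings chain with independent proposals from $g$ is within $(1-\beta)^i$ of $\pi$ after $i$ iterations (Mengersen and Tweedie, 1996). With the largest admissible $\beta$ this rate is exact (Wang, 2022). One mode missing from $g$ can therefore set the rate, however little mass it holds.

Tjelmeland and Eidsvik (2002) improve $g$ during the run, using information generated independently of the state. Their Theorem 1 asserts that $\pi$ stays invariant and that the distance to $\pi$ is at most $(1-\beta^*\kappa^*)^i$. Here $\beta^*$ is the Doeblin constant of a non-adaptive proposal component and $\kappa^*$ measures how often that component is used. As they point out, the theorem shows no advantage of adapting.

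Holden et al. (2009) obtain a bound of the form $\mathrm E\prod_l(1-\beta_l)$, where $\beta_l$ is the Doeblin constant of proposal number $l$. It is faster than geometric only if the adaptation can bring these constants close to one. Regular densities on bounded domains can be approximated uniformly, and Chauveau and Vandekerkhove (2002) and Achddou et al. (2019) exploit this for Metropolis-Hastings and rejection sampling, respectively. Holzmüller and Bach (2025) obtain super-exponential convergence in the number of evaluations for smooth log densities on a cube. These are the closest earlier results known to us.

Without regularity, the known results point to a geometric limit. Yang and Liu (2023) show that a multiple-try step with $m$ independent proposals converges no faster than $m$ ordinary steps. For rules that return one of $t$ independent draws from a fixed $g\ge\beta\pi$, the minimax error is $(1-\beta)^t$ (Shin et al., 2026).

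We show that the condition $\beta^*>0$ alone permits convergence faster than every geometric rate. The chain has to be extended for this, since the class of Tjelmeland and Eidsvik contains the non-adaptive sampler. We add a reversible move which, at a fixed Doeblin constant, contracts more strongly the smaller the *integrated* error of the approximation is. This error can be driven to zero for any measurable target satisfying the Doeblin condition. Cost is measured throughout by the number of evaluations of $h$.

Section 2 recalls the adaptive set-up and Section 3 introduces the new move. The main theorem is stated in Section 4, and Section 5 shows in what sense it cannot be improved. Section 6 discusses limitations. The proofs are in the appendices.

## 2 Adaptive Metropolis-Hastings

We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. For a transition kernel $\mathrm R$ we let
$$\delta(\mathrm R)=\sup_{x,x'}\|\mathrm R(\cdot|x)-\mathrm R(\cdot|x')\|.$$
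If $\pi$ is invariant for $\mathrm R$, one application of $\mathrm R$ multiplies the distance to $\pi$ by at most $\delta(\mathrm R)\le1$.

### 2.1 Adaptation structure

The chain of Tjelmeland and Eidsvik (2002) has a state $x_i$, a parameter $\theta_i$ and an auxiliary variable $\gamma_i$. We take $x_0$ independent of $\theta_0$. In iteration $i$, one draws $\gamma_i$ given $\theta_{i-1}$, draws $\theta_i$ given $(\theta_{i-1},\gamma_i)$, and draws $x_i$ from $\mathrm P(\cdot|x_{i-1},\gamma_i,\theta_{i-1})$.

The kernel $\mathrm P$ picks a pair of indices with probability $p(a,b|x)$, proposes $y$ from $q_a(\cdot|x)$ and accepts with probability
$$\min\left\{1,\frac{h(y)\,q_b(x|y)\,p(b,a|y)}{h(x)\,q_a(y|x)\,p(a,b|x)}\right\},$$
taken as one if $h(x)=0$. Both $p$ and the $q_a$ may depend on $(\gamma,\theta)$. It is assumed that
$$q_0(y|x,\gamma,\theta)\ge c(\gamma,\theta)\,q_0^*(y|x),\qquad \beta^*=\inf_{x,y}\frac{q_0^*(y|x)}{\pi(y)}>0,\tag{1}$$
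for a fixed proposal density $q_0^*$ and a weight $c(\gamma,\theta)\in[0,1]$. Let $\underline p(\gamma,\theta)\ge0$ be a measurable lower bound for $p(0,0|x,\gamma,\theta)$, valid for all $x$, and put
$$\kappa=\inf_\theta \mathrm E[c(\gamma,\theta)\,\underline p(\gamma,\theta)\mid\theta].$$

The constant $\kappa^*$ of the 2002 preprint has the infimum over $x$ outside the expectation. It needs to be inside, as the following example shows. Let $\pi$ and the law of $\gamma$ be standard normal, with $q_0=q_0^*=\pi$ and $c=1$. Use the pair $(0,0)$ when $x$ and $\gamma$ lie in the same one of the half-lines $(-\infty,0)$ and $[0,\infty)$. Otherwise use the pair $(1,1)$, with a proposal confined to the half-line of $x$. Then $\beta^*=1$ and $\kappa^*=1/2$, but the chain never changes half-line. Their mode jumping algorithm is unaffected, because the lower bound they derive for it is uniform in $x$.

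### 2.2 Change of coordinates

Fix any $x^\circ$ and set $g_0=q_0^*(\cdot|x^\circ)$, which we regard as known. Let $I=[0,1)^n$. The successive conditional quantile and distribution functions of $g_0$ give measurable maps $T:I\to\Re^n$ and $S:\Re^n\to I$, such that $T$ carries the uniform distribution to $g_0$ and $S(T(z))=z$ almost everywhere (Rosenblatt, 1952). Define
$$f(z)=\frac{\pi(T(z))}{g_0(T(z))},$$
with $0/0=0$. Then $f$ is a probability density on $I$, the map $T$ carries $f$ to $\pi$, and $f\le W$ for any $W\ge1/\beta^*$. One evaluation of $h$ gives one value of $f$, up to the unknown normalising constant.

For $J\in\{1,2^n,4^n,\ldots\}$ we divide $I$ into $J$ equal dyadic cubes, called cells. The index of the cell containing $z$ is $j(z)$.

## 3 Pooled proposals

The move has four parameters: a pool size $m$, a number of cells $J$, a noise level $\sigma\ge0$ and an approximation $A$ to $f$. The function $A$ is measurable, bounded and bounded away from zero. Let $\zeta_1,\ldots,\zeta_J$ be independent standard exponential variables, and put
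$$H(z)=A(z)+\sigma\zeta_{j(z)},\qquad \bar H=\int_I H,\qquad K=\mathrm E\bar H^m.$$
For points $z_0,\ldots,z_m\in I$, distinct indices $a,b$ and $s\in[0,1]$, define
$$\Psi_a(s)=\mathrm E\prod_{l\ne a}\{H(z_l)-sf(z_l)\},\qquad \Psi_{ab}(s)=\mathrm E\prod_{l\ne a,b}\{H(z_l)-sf(z_l)\},$$
where the expectations are over $\zeta$. Finally, let
$$u_{ab}=\frac{f(z_b)}{\Psi_a(0)}\int_0^1\Psi_{ab}(s)\,\mathrm ds,\qquad D=\max_a\sum_{b\ne a}u_{ab}^+.\tag{2}$$

From the state $x$, a *pooled move* proceeds as follows.

1. Set $z_0=S(x)$ and draw $(z_1,\ldots,z_m)$ from the density $\Psi_0(0)/K$.
2. Set $z'=z_b$ with probability $u_{0b}^+/D$ for $b=1,\ldots,m$, where $0/0=0$. With the remaining probability set $z'=z_0$.
3. Return $T(z')$.

We denote its kernel by $\mathrm R$. For step 1, draw $\zeta$ from its law tilted by $\bar H^m$ and then draw the points independently from $H/\bar H$. The expectations defining $\Psi$ factorise over cells and are explicit, since $\mathrm E\zeta_j^r=r!$. The move uses $m+1$ evaluations of $h$. It is unchanged when $f$, $A$ and $\sigma$ are multiplied by a common constant, so the normalising constant is not needed. For $m=1$ and $\sigma=0$ it is the ordinary independent proposal Metropolis-Hastings step.

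To see the idea, let $\sigma=0$ and $v_l=f(z_l)/A(z_l)$, so that
$$u_{0b}=v_b\int_0^1\prod_{l\ne0,b}(1-sv_l)\,\mathrm ds.$$
If all $v_l\le1$, this is the probability that rejection sampling, applied to the pool in random order, returns $z_b$. Near a missed mode $v_l>1$ and rejection sampling is invalid. However, the formula keeps its expectation, and it stays non-negative as long as such points form a small part of a large pool. The noise $\sigma\zeta$ absorbs further errors that are concentrated in few cells.

Reversible selection from a pool containing the current state follows Tjelmeland (2004), see also Calderhead (2014). Signed products of this kind also occur in series estimators of reciprocal normalising constants (Booth, 2007; Lyne et al., 2015). The contribution here is the choice (2) and the following estimate.

**Proposition 1** *Let $M=\max\{m,J,W,\sup A,1/\inf A\}$, let $V\ge1$ satisfy $f\le VA$, and put $\varepsilon=\|f-A\|_1+\sigma(1+m/J)$.*

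*(a) The kernel $\mathrm R$ is reversible with respect to $\pi$.*

*(b) Suppose $\varepsilon\le1/2$. Let $o_1,\ldots,o_J,\lambda\ge0$ satisfy $\sum_jo_j\le\lambda\sigma$, and let $\omega$ be the integral of $f$ over $\{z:f(z)>2A(z)+o_{j(z)}\}$. If $r_1,r_2\in\{1,\ldots,m-2\}$ satisfy*
$$\tfrac12(m-1-r_1)-Vr_2-\lambda\ge V\ln(Vm),\tag{3}$$
*then*
$$\delta(\mathrm R)\le20M^6e^{4\varepsilon m}\,\Gamma,\qquad \Gamma=\left(\frac{2e\varepsilon m}{r_1}\right)^{r_1}+\left(\frac{e\omega m}{r_2}\right)^{r_2}.\tag{4}$$

*(c) If $\sigma=0$ and $m\ge\max\{3,16V\ln(Vm)\}$, then*
$$\delta(\mathrm R)\le40M^6(72V\varepsilon)^{m/(8V)}.\tag{5}$$

The proof is in Appendix A. When $A$ is a density and $V=\sup f/A$ is large, $m$ ordinary steps give the factor $(1-1/V)^m\approx e^{-m/V}$, whatever $\varepsilon$ is. In (5) the exponent $m/V$ is multiplied by $\frac18\ln\{1/(72V\varepsilon)\}$, which grows without bound as the integrated error decreases. The dimension does not appear in (5), and $A$ may come from any source, for example a mixture of $t$-densities fitted by local optimisations.

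## 4 An accelerated adaptive chain

We first insert pooled moves in the chain of Section 2.1 and give two rules for adapting them. We then state the convergence theorem.

### 4.1 Adaptation of pooled proposals

The additional work is divided into stages. Stage $k$ chooses the parameters of a pooled move $\mathrm R_k$ and applies it to the state. The choice may use the $\gamma$'s and $\theta$'s generated so far, new random numbers and evaluations of $h$, but no information about the $x$'s. Each stage is allotted a non-random number of evaluations. Let $N(t)$ be the number of stages that can be completed with $t$ evaluations.

Fix a budget sequence $t_1\le t_2\le\cdots$. Iteration $i$ of the *extended chain* first applies $\mathrm P$ and then performs those of the stages $1,\ldots,N(t_i)$ that have not yet been performed. The law of the resulting state is $\nu_i$. Taking $t_i=0$ gives the original chain.

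In both rules below, stage $k$ has pool size $m=m_k=\lceil\exp\sqrt k\,\rceil$ and builds a new estimate $\hat f\ge0$, with integral $\hat Z$. The move is omitted if $\hat Z=0$.

*Rule I.* Let $J$ be the largest power of $2^n$ not exceeding $m$. On each cell, let $\hat f$ equal the value of $f$ at one uniformly drawn point of that cell. All these points are independent of each other and of everything else. Let $2^{\ell-1}$ be the largest power of two dividing $k$, and set
$$\eta=\exp(-4^\ell),\qquad A=\hat f+\eta\hat Z,\qquad\sigma=0.$$

*Rule II.* This rule has inputs $\alpha>0$ and an integer $d\ge0$. Let $J$ be the largest power of $2^n$ not exceeding $\max\{1,m/(\ln m)^3\}$. On each cell, interpolate $f$ by a polynomial of degree at most $d$ in each variable, using a product grid of $(d+1)^n$ points with fixed relative positions. Let $\hat f$ be the positive part of the interpolant, and set
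$$\sigma=\hat ZJ^{-\alpha},\qquad A=\hat f+\sigma.$$

In both rules $A$ and $\sigma$ scale with $f$, so unnormalised evaluations suffice.

Rule II is intended for the class $\mathcal C=\mathcal C(\alpha,d,L,W)$ of densities $f\le W$ on $I$ such that, for every $J\in\{1,2^n,4^n,\ldots\}$,
$$\frac1J\sum_{j=1}^J\ \inf_\phi\ \sup_{z:\,j(z)=j}|f(z)-\phi(z)|\le LJ^{-\alpha}.\tag{6}$$
Here $\phi$ ranges over the polynomials of degree at most $d$ in each variable. This is a condition of averaged smoothness, in the spirit of Sendov and Popov (1988). Hölder densities of order $s\le d+1$ satisfy it with $\alpha=s/n$. With $\alpha=1/n$ it also admits Lipschitz densities with jumps across finitely many compact Lipschitz hypersurfaces, since these meet $O(J^{1-1/n})$ cells. In particular, it admits a bounded number of box-shaped modes of bounded height, however narrow.

### 4.2 Convergence

**Theorem 1** *Consider the extended chain under condition (1), and write $b_l=\beta^*c(\gamma_l,\theta_{l-1})\,\underline p(\gamma_l,\theta_{l-1})$. The value $\kappa=0$ is allowed.*

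*(a) For any adaptation as in Section 4.1, $\nu_0=\pi$ implies $\nu_i=\pi$ for all $i$.*

*(b) For any such adaptation and any $\nu_0$,*
$$\|\nu_i-\pi\|\le\mathrm E\left[\prod_{l=1}^i(1-b_l)\prod_{k=1}^{N(t_i)}\delta(\mathrm R_k)\right]\le(1-\beta^*\kappa)^i.$$

*(c) Under Rule I, with no further assumption on $\pi$, there is a function $\rho(t)\le1$, depending on $f$ but not on $\nu_0$, such that*
$$\|\nu_i-\pi\|\le(1-\beta^*\kappa)^i\rho(t_i)\qquad\text{and}\qquad\lim_{t\to\infty}\rho(t)^{1/t}=0.$$

*(d) Under Rule II there is a constant $C=C(n,\alpha,d,L,W)$ such that, for all $f\in\mathcal C(\alpha,d,L,W)$, all $\nu_0$ and $t_i\ge3$,*
$$\|\nu_i-\pi\|\le(1-\beta^*\kappa)^i\exp\{-\alpha t_i\ln t_i+Ct_i\ln\ln t_i\}.$$

The proof is in Appendix B. With $t_i=0$, parts (a) and (b) give the theorem of Tjelmeland and Eidsvik, with the constant corrected as in Section 2.1. The improvement lies in (c) and (d), and in (b) combined with (5).

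For example, the choice $t_i=\lfloor i/100\rfloor$ costs on average one additional evaluation per hundred iterations. Part (c) then gives $\|\nu_i-\pi\|^{1/i}\to0$ for every target to which their theorem applies. Any other positive fraction would do as well.

## 5 Lower bounds

In this section $g_0$ is uniform on $I$, so that $h$ is a multiple of $f$. A *$t$-evaluation sampler* is any randomised algorithm which evaluates $h$ at no more than $t$ sequentially chosen points and returns a point. It need not be a Markov chain. Its error is the total variation distance from the law of its output to $\pi$.

An *externally adapted independence chain* makes one ordinary Metropolis-Hastings step in each iteration $l$, with an independent proposal density $g_l$. The densities are produced by a randomised procedure which has no information about the chain. For every target, each $g_l$ is determined after an almost surely finite, but otherwise unrestricted, number of evaluations of $h$.

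**Theorem 2** *Let $\alpha>0$, $d\ge0$, $L>0$ and $W\ge2$.*

*(a) There is a constant $C$ such that, for all $t\ge1$, every $t$-evaluation sampler has error at least $\exp\{-\alpha t\ln t-Ct\}$ for some $h$ with $f\in\mathcal C(\alpha,d,L,W)$.*

*(b) Let a $t$-evaluation sampler be given for each $t$, and let $\rho_t>0$ tend to zero. Then there is an $h:I\to\{1,2\}$ for which the error exceeds $\rho_t^{\,t}$ for infinitely many $t$.*

*(c) For every externally adapted independence chain there are an $h:I\to\{1,2\}$ and an initial density such that $\|\nu_i-\pi\|\ge\frac12\,34^{-i}$ for all $i\ge1$. If $\alpha\le1$ and $L\ge1$, then for each $i$ the supremum of $\|\nu_i-\pi\|$ over targets in $\mathcal C(\alpha,d,L,W)$ and over initial densities is at least $17^{-i}$.*

The proof is in Appendix C. All targets used there have $\beta^*\ge1/2$.

Part (a) and Theorem 1(d) show that the minimax error over $\mathcal C$ is $\exp\{-(\alpha+o(1))t\ln t\}$. The extended chain attains this in terms of its total cost if each original iteration has bounded cost and $t_i/i\to\infty$. Part (b) shows that no speed can be attached to the limit in Theorem 1(c). Part (c) shows that ordinary independent proposals cannot give the conclusions of Theorem 1(c), or of Theorem 1(d) with $\alpha\le1$, under this adaptation structure, even when the adaptation is free of charge. Hence no product of their Doeblin factors can give these conclusions either.

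## 6 Closing remarks

A fixed proposal component with $\beta^*>0$ is usually included in an adaptive chain as a safeguard. We have shown that it also suffices for super-geometric convergence, provided that proposals are considered in pools. The adaptation need not find every mode. It is enough that the mass of the missed modes tends to zero.

The results have some limitations. We count evaluations of $h$ only, and ignore the cost of $S$ and $T$ and the arithmetic in (2). The constants are not optimised, and Rule II requires $\alpha$ as input. The grids in Rules I and II serve to prove the rates and are not practical in high dimension, where (5) with a parametric approximation is the more relevant statement. Finally, the theorems concern the marginal law of the state. We make no claim about the variance of ergodic averages.

## Appendix A

Here we prove Proposition 1.

**Part (a).** Let $z_0$ have density $f$. The joint density of $(z_0,\ldots,z_m)$ and the selection of an index $b\ge1$ is
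$$\frac{f(z_0)f(z_b)}{KD}\left(\int_0^1\Psi_{0b}(s)\,\mathrm ds\right)^+.$$
The function $\Psi_{0b}$ involves neither $z_0$ nor $z_b$, and $D$ is symmetric in all the points. The density is thus unchanged when $z_0$ and $z_b$ are exchanged, so $(z_0,z')$ has a symmetric law. Now $x=T(z_0)$ has law $\pi$ and $S(x)=z_0$ almost surely. Hence the pair $(x,T(z'))$ also has a symmetric law.

**Part (b).** Fix any $z_0\in I$. We write $\mathrm E$ for expectation over $\zeta$, $\mathrm E_z$ for expectation over the pool, and $\mathrm dz=\mathrm dz_1\cdots\mathrm dz_m$.

Let $\Delta=\|f-H\|_1$ and let $\bar\zeta$ be the mean of the $\zeta_j$. Then $|\bar H-1|\le\Delta\le\|f-A\|_1+\sigma\bar\zeta$, and
$$\mathrm E\bar\zeta^m=J^{-m}J(J+1)\cdots(J+m-1)\le(1+m/J)^m.$$
Together with $\bar H\ge\int A\ge1-\varepsilon$ and $\varepsilon\le1/2$, this gives
$$(\mathrm E\Delta^m)^{1/m}\le\varepsilon,\qquad K\ge e^{-2\varepsilon m}.\tag{7}$$
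Put $Y=\max\{H,|H-f|\}$. By convexity, $|H-sf|\le Y$ for $s\in[0,1]$. Since $Y\le H+|H-f|$, $Y\le\max\{H,W\}$ and $\sup H\le\sup A+J\bar H$, we have
$$\int Y\le1+2\Delta,\qquad\sup Y\le2M(1+2\Delta).\tag{8}$$

*Step 1: the signed rule is nearly exact.* For measurable $B\subset I$, integration over the pool gives
$$\mathrm E_z\sum_{b=1}^mu_{0b}1_B(z_b)=\frac mK\int_Bf\cdot\int_0^1\mathrm E(\bar H-s)^{m-1}\mathrm ds=\left(1-\frac{\mathrm E(\bar H-1)^m}K\right)\int_Bf.$$
Because $\sum_bu_{0b}^+\le D$, we also have
$$\sum_b\frac{u_{0b}^+}D1_B(z_b)\ge\sum_bu_{0b}1_B(z_b)-(D-1)^+.$$
It follows that
$$\int_Bf-\Pr(z'\in B)\le\frac{\varepsilon^m}K+\mathrm E_z(D-1)^+.\tag{9}$$

*Step 2: the row sums.* Differentiation gives $\Psi_a'(s)=-\sum_{b\ne a}f(z_b)\Psi_{ab}(s)$, and so
$$\sum_{b\ne a}u_{ab}=1-\Psi_a(1)/\Psi_a(0).$$
Let $F_{ab}\ge0$ be the negative part of $\int_0^1\Psi_{ab}(s)\,\mathrm ds$. Then
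$$(D-1)^+\le\sum_a\frac{|\Psi_a(1)|+W\sum_{b\ne a}F_{ab}}{\Psi_a(0)}.$$
For $a\ne0$, the product $\Pi=\prod_{l\ne0,a}H(z_l)$ is a polynomial in $\zeta$ with non-negative coefficients and degree at most $m-1$. Hence $\mathrm E[\zeta_j\Pi]\le m\,\mathrm E\Pi$. As $\sigma\le1$,
$$\frac{\Psi_0(0)}{\Psi_a(0)}=\frac{\mathrm E[H(z_a)\Pi]}{\mathrm E[H(z_0)\Pi]}\le\frac{\sup A+m\sigma}{\inf A}\le2M^2.$$
The final bound is trivial for $a=0$. Therefore
$$\mathrm E_z(D-1)^+\le\frac{2M^2}K\int\Big\{\sum_a|\Psi_a(1)|+M\sum_a\sum_{b\ne a}F_{ab}\Big\}\mathrm dz.\tag{10}$$
In $\Psi_a(1)$, bound one factor by $\sup Y$, choosing the factor with $z_0$ if it is present, and integrate the others. By (7), (8) and Hölder's inequality,
$$\int|\Psi_a(1)|\,\mathrm dz\le2M\,\mathrm E[(1+2\Delta)\Delta^{m-1}]\le4M\varepsilon^{m-1}.\tag{11}$$

*Step 3: the negative parts.* Fix $a\ne b$ and let $\Lambda=\{0,\ldots,m\}\setminus\{a,b\}$. Choose $\Lambda'\subset\Lambda\setminus\{0\}$ with $m-2$ elements. Given $\zeta$, call a point $z$ *poor* if $|f(z)-H(z)|>H(z)/2$, and *excessive* if $f(z)>2H(z)+o_{j(z)}$. Every excessive point is poor. For $s\in[0,1]$,
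$$|H(z)-sf(z)|\le\begin{cases}H(z)e^{-s/2}&\text{if $z$ is not poor,}\\ H(z)+so_{j(z)}&\text{if $z$ is poor but not excessive,}\\ H(z)e^{sV}&\text{if $z$ is excessive.}\end{cases}\tag{12}$$
The first case uses $3s/2-1\le1-s/2\le e^{-s/2}$. The second uses $sf-H\le(2s-1)H+so_{j(z)}$, and the third uses $f\le VH$.

Let $G$ be the event that, among the points $z_l$ with $l\in\Lambda'$, fewer than $r_1$ are poor and fewer than $r_2$ are excessive. On $G$, at least $m-1-r_1$ of the points indexed by $\Lambda$ are not poor, and at most $r_2$ of them are excessive.

For a non-negative function $\phi$ and a vector $v\ge0$, the form of the exponential density gives $\mathrm E\phi(\zeta+v)\le\exp(\sum_jv_j)\,\mathrm E\phi(\zeta)$. Taking $v_j=so_j/\sigma$, we get
$$\mathrm E\prod_{l\in\Lambda}\{H(z_l)+so_{j(z_l)}\}\le e^{s\lambda}\Psi_{ab}(0).$$
If $\sigma=0$, all $o_j$ vanish and this inequality is immediate. Combining it with (12) and (3) shows that, for $1/V\le s\le1$,
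$$\mathrm E\Big[1_G\prod_{l\in\Lambda}|H(z_l)-sf(z_l)|\Big]\le e^{-sV\ln(Vm)}\Psi_{ab}(0)\le\frac{\Psi_{ab}(0)}{Vm}.$$
For $s\le1/V$ we have $H-sf\ge(1-sV)H\ge0$, and so
$$\int_0^{1/V}\Psi_{ab}(s)\,\mathrm ds\ge\Psi_{ab}(0)\int_0^{1/V}(1-sV)^{m-1}\mathrm ds=\frac{\Psi_{ab}(0)}{Vm}.$$
The integral over $[0,1/V]$ therefore outweighs the contribution of $G$ to the integral over $[1/V,1]$. This leaves
$$F_{ab}\le\mathrm E\Big[1_{G^c}\prod_{l\in\Lambda}Y(z_l)\Big].$$

On the poor set $Y\le2|f-H|$, so the integral of $Y$ over that set is at most $2\Delta$. On the excessive set $Y\le f$, so the integral there is at most $\omega$. Take a union bound over the subsets of $\Lambda'$ of sizes $r_1$ and $r_2$, and bound the factor indexed by $\Lambda\setminus\Lambda'$ using (8). This gives
$$\int F_{ab}\,\mathrm dz\le2M\,\mathrm E\left[\binom m{r_1}(2\Delta)^{r_1}(1+2\Delta)^{m-1-r_1}+\binom m{r_2}\omega^{r_2}(1+2\Delta)^{m-1-r_2}\right].$$
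By Hölder's inequality, (7) and $\binom mr\le(em/r)^r$,
$$\int F_{ab}\,\mathrm dz\le2Me^{2\varepsilon m}\Gamma.\tag{13}$$

*Step 4: collecting terms.* We have $\varepsilon^m\le\varepsilon^{m-1}\le\Gamma$, $m+1\le2M$ and $M\ge3$. Inserting (7), (10), (11) and (13) in (9) yields
$$\int_Bf-\Pr(z'\in B)\le(1+16M^4+8M^6)e^{4\varepsilon m}\Gamma\le10M^6e^{4\varepsilon m}\Gamma.$$
This holds for all $B$ and $z_0$, and $T$ carries $f$ to $\pi$. The right hand side thus bounds $\|\mathrm R(\cdot|x)-\pi\|$ for all $x$, and (4) follows from the triangle inequality.

**Part (c).** Take $o_j=\lambda=0$, $r_1=\lceil m/2\rceil$ and $r_2=\lceil m/(8V)\rceil$. The assumption on $m$ implies $m>16$, so $r_1,r_2\le m-2$ and $\ln(Vm)>2$. The left hand side of (3) is at least
$$m/8-3/4-V\ge2V\ln(Vm)-2V\ge V\ln(Vm).$$
Hence (3) holds, and
$$\Gamma\le(4e\varepsilon)^{m/2}+(8eV\omega)^{m/(8V)}\tag{14}$$
whenever both bases are at most one.

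If $V\varepsilon>1/64$, then (5) is trivial. Otherwise, note that $f\le2(f-A)$ on $\{f>2A\}$, so $\omega\le2\varepsilon$ and $\Gamma\le2(16eV\varepsilon)^{m/(8V)}$. Moreover, $e^{4\varepsilon m}\le(e^{1/2})^{m/(8V)}$ and $16e^{3/2}<72$. Now (5) follows from (4). ∎

## Appendix B

Here we prove Theorem 1.

**Parts (a) and (b).** Condition on all the $\gamma$'s and $\theta$'s and on the parameters of all the pooled moves. The law of $x_0$ is still $\nu_0$, and the states form an inhomogeneous Markov chain. Each of its kernels leaves $\pi$ invariant, by detailed balance for $\mathrm P$ and by Proposition 1(a). This proves (a).

Suppressing $(\gamma_l,\theta_{l-1})$, the accepted moves with the pair $(0,0)$ contribute to $\mathrm P(\cdot|x)$ the density
$$\min\left\{p(0,0|x)\,q_0(y|x),\ \pi(y)\,p(0,0|y)\frac{q_0(x|y)}{\pi(x)}\right\}\ge b_l\,\pi(y).$$
The second entry is omitted if $\pi(x)=0$. Thus $\delta(\mathrm P)\le1-b_l$ in iteration $l$. Multiplying the contraction coefficients and averaging over the conditioning gives the first inequality in (b).

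Given the earlier $\gamma$'s and $\theta$'s, the variable $b_l$ has expectation at least $\beta^*\kappa$. Successive conditioning gives $\mathrm E\prod_{l\le i}(1-b_l)\le(1-\beta^*\kappa)^i$, which proves the second inequality.

**Preliminaries for (c) and (d).** Under either rule, the kernels $\mathrm R_k$ are independent of each other and of the $\gamma$'s and $\theta$'s. An omitted move counts as the identity kernel. Hence
$$\|\nu_i-\pi\|\le(1-\beta^*\kappa)^i\rho(t_i),\qquad\rho(t)=\prod_{k\le N(t)}\mathrm E\,\delta(\mathrm R_k).$$
The cost of stage $k$ lies between $m_k$ and a constant multiple of $m_k$. Also $m_{k+1}/m_k\to1$ and $\sum_{k\le N}m_k\sim2\sqrt N\exp\sqrt N$. It follows that
$$N(t)=O((\ln t)^2),\qquad m_{N(t)+1}=O(t/\ln t).\tag{15}$$

**Part (c).** We first show that $X=\|f-\hat f\|_1$ satisfies
$$m^{-1}\ln\Pr(X>v)\to-\infty\quad\text{as }m\to\infty,\text{ for every }v>0.\tag{16}$$
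Write $X=J^{-1}\sum_jX_j$, where $X_j\in[0,W]$ is the average of $|f-\hat f|$ over cell $j$. The $X_j$ are independent. If $f_J$ denotes $f$ averaged over each cell, then $\mathrm EX\le2\|f-f_J\|_1$, which tends to zero by martingale convergence. For any $u>0$, convexity gives $\mathrm E\exp(uX_j/W)\le\exp\{(e^u-1)\mathrm EX_j/W\}$, and therefore
$$\Pr(X>v)\le\exp\big\{(J/W)\big[(e^u-1)\mathrm EX-uv\big]\big\}.$$
Since $J\ge2^{-n}m$ and $u$ is arbitrary, (16) follows.

Fix $\ell\ge2$ and consider the stages with this value of $\ell$. Put $\eta=\exp(-4^\ell)$ and $V=2W/\eta$. Choose $v\in(0,\eta]$ so small that
$$(16eVv)^{1/(8V)}\le(12e\eta)^{1/2}.$$
On the event $X\le v$ we have $|\hat Z-1|\le v$. Hence $A\ge\eta/2$, $f\le VA$ and $\varepsilon\le3\eta$. With $o_j=0$ we also have $\omega\le2v$, because $f\le2(f-\hat f)$ on $\{f>2A\}$. For large $m$ we have $M=m$ and $m\ge16V\ln(Vm)$. Then (4) and (14) give
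$$\mathrm E\,\delta(\mathrm R_k)\le40m^6\big\{e^{12\eta}(12e\eta)^{1/2}\big\}^m+\Pr(X>v).$$
As $e^{12\eta}(12e)^{1/2}<8$, it follows from (16) that $\mathrm E\,\delta(\mathrm R_k)\le(8\sqrt\eta)^{m_k}$ for all but finitely many of these stages.

These stages form a residue class modulo $2^\ell$. Since $m_{k+1}/m_k\to1$, they account for an asymptotic fraction $2^{-\ell}$ of $\sum_{k\le N}m_k$. Every stage costs at most $3m_k$, and all other factors in $\rho(t)$ are at most one. Thus
$$\limsup_{t\to\infty}\frac{\ln\rho(t)}t\le\frac{2^{-\ell}}3\left(\ln8-\frac{4^\ell}2\right).$$
Letting $\ell\to\infty$ proves (c).

**Part (d).** All constants below depend only on $(n,\alpha,d,L,W)$, and $m$ is taken sufficiently large.

Let $o_j$ be the supremum of $|f-\hat f|$ over cell $j$. The interpolation operator reproduces the polynomials in (6), and its supremum norm depends only on $n$ and the fixed grid. Taking the positive part does not increase the error. Hence (6) gives $\sum_jo_j=O(J^{1-\alpha})$.

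It follows that $\|f-\hat f\|_1=O(J^{-\alpha})$ and $1/2\le\hat Z\le2$. Thus $\sum_jo_j\le\lambda\sigma$ with $\lambda=O(J)$. On cell $j$ we have $f\le\hat f+o_j\le\hat f+\lambda\sigma$. Consequently $\omega=0$, and we may take $V=1+\lambda$. Since $J$ is of order $m/(\ln m)^3$,
$$\varepsilon=O\big(m^{-\alpha}(\ln m)^{3\alpha+3}\big),\qquad\ln M=O(\ln m).$$
Choose $r_1=m-1-\lceil m/\ln m\rceil$ and $r_2=1$. The left hand side of (3) is at least $m/(2\ln m)-O(m/(\ln m)^3)$, while the right hand side is $O(m/(\ln m)^2)$. So (4) applies and gives
$$\ln\delta(\mathrm R_k)\le O(m)+r_1\ln\varepsilon\le-\alpha m\ln m+O(m\ln\ln m).\tag{17}$$

Now let $t$ be large. By (15), the completed stages with $m_k<t/(\ln t)^3$ cost $O(t/\ln t)$ in total, and the unused part of the budget is also $O(t/\ln t)$. Every other completed stage has $\ln m_k\ge\ln t-3\ln\ln t$ and costs $m_k\{1+O((\ln t)^{-3})\}$. The pool sizes of these stages therefore sum to $t-O(t/\ln t)$. Summing (17) over them yields
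$$\ln\rho(t)\le-\alpha t\ln t+O(t\ln\ln t).$$
The remaining values $t\ge3$ are covered by enlarging the constant, since $\rho\le1$. ∎

## Appendix C

Here we prove Theorem 2. Parts (a) and (b) use the polynomial method of query complexity, see Nisan and Szegedy (1994). Part (c) uses the standard lower bound through repeated rejections, as in Wang (2022).

**Lemma 1** *Let $B,B_1,\ldots,B_{t+1}\subset I$ be disjoint, where $B$ has volume at least $1/2$ and each $B_j$ has volume $v$. Let $a>0$, and suppose that all the functions $h_w=h_0+a\sum_jw_j1_{B_j}$, $w\in\{0,1\}^{t+1}$, take values in $[1,2]$. Let $\pi_w$ be the corresponding targets and $\mu_w$ the output laws of a $t$-evaluation sampler. Then*
$$\max_w|\mu_w(B)-\pi_w(B)|\ge\frac14\left(\frac{(t+1)av}{4e}\right)^{t+1}.$$

*Proof.* Each evaluation reveals at most one bit of $w$. For fixed random numbers, the indicator that the output lies in $B$ is therefore computed by a decision tree of depth at most $t$. It is thus a polynomial in $w$ of degree at most $t$, and so is its expectation $\mu_w(B)$. With $|w|=\sum_jw_j$, this implies $\sum_w(-1)^{|w|}\mu_w(B)=0$.

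On the other hand, let $Z=\int h_0$. Then $\pi_w(B)=\int_Bh_0/(Z+av|w|)$, and
$$\sum_w(-1)^{|w|}\pi_w(B)=\frac{(t+1)!\,(av)^{t+1}\int_Bh_0}{\prod_{j=0}^{t+1}(Z+jav)}\ge\frac{(t+1)!\,(av)^{t+1}}{2^{t+3}}.$$
Divide by the number of terms, $2^{t+1}$, and use $r!\ge(r/e)^r$. ∎

**Part (a).** Let $J$ be the smallest power of $2^n$ with $J\ge2(t+1)$. Apply Lemma 1 with $h_0=1$, with $t+1$ cells as the $B_j$, with $B$ the rest of $I$, and with $a=\min\{1,L\}J^{-\alpha}$. Each normalised $h_w$ is at most $2$, has oscillation at most $a$, and is constant on the cells of this and every finer partition. It therefore belongs to $\mathcal C$. Since $(t+1)/J\ge2^{-n-1}$, the lemma gives the stated bound.

**Part (b).** Let $B$ be one half of $I$, and split the other half into regions of volumes $2^{-k-1}$, $k\ge1$. As $\rho_t\to0$, there are integers $s_1<s_2<\cdots$ such that
$$\frac14\left(\frac{2^{-k-1}}{4e}\right)^{s_k+1}>\rho_{s_k}^{\,s_k}.$$
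Split region $k$ into $s_k+1$ pieces of equal volume, and enumerate all the pieces. For $w\in\{0,1\}^{\mathbb N}$, let $h_w=1+w_j$ on piece $j$ and $h_w=1$ on $B$.

In the product topology, $\pi_w(B)$ is continuous in $w$. So is the probability that the $s_k$-evaluation sampler returns a point in $B$, by dominated convergence, because each run reads finitely many bits. Hence the set $U_k$ of those $w$ for which these two numbers differ by more than $\rho_{s_k}^{\,s_k}$ is open.

By Lemma 1 with $a=1$, any $w$ can be moved into $U_k$ by changing only bits belonging to region $k$. Thus $\bigcup_{k\ge r}U_k$ is open and dense for each $r$. By Baire's theorem, some $w$ lies in infinitely many $U_k$.

**Part (c).** For a cell $Q$, let $a_i(h,Q)$ be the probability that the first $i$ proposals are all rejected, when the target is $h$ and $x_0$ is uniform on $Q$. Let $U$ be a finite union of cells with volume at most $1/2$, and put $h_0=1+1_U$. Draw $Q$ uniformly among the cells of volume $1/J$ outside $U$. We claim that
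$$\liminf_{J\to\infty}\mathrm E\,a_i(h_0+1_Q,Q)\ge(6e)^{-i}>17^{-i}.\tag{18}$$

To prove this, draw $x$ uniformly on $I\setminus U$ and let $Q$ be its cell. Independently, run the adaptation on $h_0$ to obtain $g_1,\ldots,g_i$. Almost surely, $Q$ contains none of the evaluation points once $J$ is large. The run on $h_0+1_Q$ with the same random numbers then gives the same densities. For that target, the probability of rejecting a proposal from $g_l$ at $x$ is at least
$$\int_{I\setminus Q}\{g_l(y)-g_l(x)h_0(y)/2\}^+\mathrm dy.$$
As $J\to\infty$, this increases to the integral over all of $I$, which we call $\psi_l(x)$.

Let $B_x=\{y:g_l(y)\ge g_l(x)h_0(y)\}$, and let $\pi_0$ be $h_0$ normalised. Since $B_x$ is an upper level set of $g_l/\pi_0$, its mass under $g_l$ is at least its mass under $\pi_0$. Also $\pi_0(I\setminus U)\ge1/3$. Hence
$$\psi_l(x)\ge\frac12\int_{B_x}g_l\ge\frac12\pi_0(B_x)\ge\frac16\chi_l(x),$$
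where $\chi_l(x)$ is the fraction of $I\setminus U$ on which $g_l\ge g_l(x)$.

Given the densities, $\Pr(\chi_l(x)\le u)\le u$ for all $u\in[0,1]$, so $\ln\chi_l(x)$ has mean at least $-1$. Jensen's inequality gives $\mathrm E\prod_{l\le i}\psi_l(x)\ge(6e)^{-i}$, and Fatou's lemma proves (18).

For the second assertion in (c), take $U$ empty. The function $1+1_Q$ is non-constant on at most one cell of each partition, so its normalised version lies in $\mathcal C$ when $\alpha\le1$ and $L\ge1$. With $x_0$ uniform on $Q$, we have $\|\nu_i-\pi\|\ge a_i(1+1_Q,Q)-2/J$. The assertion follows from (18).

For the first assertion, we choose disjoint cells $Q_1,Q_2,\ldots$, with $Q_i$ of volume at most $34^{-i}/4$, such that $h_i=1+\sum_{l\le i}1_{Q_l}$ satisfies
$$a_l(h_i,Q_l)>17^{-l}\quad\text{for all }l\le i.\tag{19}$$
Suppose that $Q_1,\ldots,Q_{i-1}$ have been chosen, and apply (18) with $U$ their union. Since $a_i\le1$, the probability that a random cell $Q$ satisfies (19) for $l=i$ stays bounded away from zero as $J\to\infty$.

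For $l<i$, the difference $|a_l(h_{i-1}+1_Q,Q_l)-a_l(h_{i-1},Q_l)|$ is at most the probability that $Q$ contains an evaluation point or a proposal from the first $l$ iterations of the run on $h_{i-1}$. Its average over $Q$ tends to zero. The earlier strict inequalities thus persist with probability tending to one, and a suitable $Q_i$ exists.

Finally, let $h=\lim h_i$. The first $l$ iterations on $h$ evaluate it at finitely many points, and at these $h_i=h$ for large $i$. Dominated convergence and (19) give $a_l(h,Q_l)\ge17^{-l}$ for all $l$. Let $x_0$ be uniform on $Q_l$ with probability $2^{-l}$, $l\ge1$. Then, for every $i\ge1$,
$$\|\nu_i-\pi\|\ge\nu_i(Q_i)-\pi(Q_i)\ge34^{-i}-\tfrac12\,34^{-i}=\tfrac12\,34^{-i}.\qquad∎$$

## References

Achddou, J., Lam-Weil, J., Carpentier, A. and Blanchard, G. (2019). A minimax near-optimal algorithm for adaptive rejection sampling, *Proceedings of Machine Learning Research* **98**. arXiv:1810.09390.

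Booth, T. E. (2007). Unbiased Monte Carlo estimation of the reciprocal of an integral, *Nuclear Science and Engineering* **156**: 403–407.

Calderhead, B. (2014). A general construction for parallelizing Metropolis-Hastings algorithms, *Proceedings of the National Academy of Sciences* **111**: 17408–17413.

Chauveau, D. and Vandekerkhove, P. (2002). Improving convergence of the Hastings-Metropolis algorithm with an adaptive proposal, *Scandinavian Journal of Statistics* **29**: 13–29.

Holden, L., Hauge, R. and Holden, M. (2009). Adaptive independent Metropolis-Hastings, *The Annals of Applied Probability* **19**: 395–413.

Holzmüller, D. and Bach, F. (2025). Convergence rates for non-log-concave sampling and log-partition estimation, *Journal of Machine Learning Research* **26**. arXiv:2303.03237.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. and Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods, *Statistical Science* **30**: 443–467.

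Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms, *The Annals of Statistics* **24**: 101–121.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials, *Computational Complexity* **4**: 301–313.

Rosenblatt, M. (1952). Remarks on a multivariate transformation, *The Annals of Mathematical Statistics* **23**: 470–472.

Sendov, B. and Popov, V. A. (1988). *The Averaged Moduli of Smoothness*, Chichester: Wiley.

Shin, S., Pang, J. and Jun, K.-S. (2026). Uniform race: parameter-free approximate rejection sampling, arXiv:2609.34639.

Tjelmeland, H. (2004). Using all Metropolis-Hastings proposals to estimate mean values, *Preprint Statistics No. 4/2004*, Norwegian University of Science and Technology, Trondheim.

Tjelmeland, H. and Eidsvik, J. (2002). On the use of local optimisations within Metropolis-Hastings, *Preprint Statistics No. 5/2002*, Norwegian University of Science and Technology, Trondheim.

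Wang, G. (2022). Exact convergence analysis of the independent Metropolis-Hastings algorithms, *Bernoulli* **28**: 2012–2033.

Yang, X. and Liu, J. S. (2023). Convergence rate of multiple-try Metropolis independent sampler, *Statistics and Computing* **33**. arXiv:2111.15084.
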